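# Gaussian Data Are Easier to Sketch: Oracle Rates for Covariance Matrix Estimation From Optimally Designed Quadratic Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—From complete samples, a sparse covariance matrix is estimated at the same rate whether the data are Gaussian or only sub-Gaussian. We show that this fails under quadratic measurements, however the sensing vectors are designed. Suppose that $n\le d$ samples in dimension $d$ are compressed into $m$ nonadaptive measurements, where $d\le m\le nd$. For Gaussian data, the best design is worth $m/d$ complete samples. For sub-Gaussian data, it is worth only $mn/d^2+m^2/(nd^2)$. In both cases we prove upper and lower bounds on the oracle risk that match up to a factor polylogarithmic in the dimension and the inverse noise level. Estimating a covariance matrix with $s$ nonzero entries therefore takes about $s$ measurements for Gaussian data, but up to $(sd)^{2/3}$ for sub-Gaussian data. The gap is caused by fluctuations of the sample norms, and it already appears for a mixture of two well-conditioned Gaussians. The upper bounds are attained by convex programs, and the lower bounds hold for all linear sketches of the sample covariance matrix.**

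## I. Introduction

High-dimensional covariance estimation is usually insensitive to the shape of the data distribution, as long as its tails are light. For sparse covariance matrices, the optimal rates for Gaussian data extend to sub-Gaussian data [1], [2]. It is therefore customary to prove guarantees for sub-Gaussian data and to assess their sharpness on Gaussian data.

When the samples cannot be stored, one may keep only the quadratic measurements $\boldsymbol a_i^\top S\boldsymbol a_i$ of the sample covariance matrix $S$. Chen, Chi and Goldsmith [3] showed that $\mathcal O(s\log(d^2/s))$ such measurements determine an $s$-sparse matrix. Related guarantees cover tensor-product sketches [4], low-rank matrices [5] and sparse precision matrices [6]. However, $S$ is not sparse even when the population covariance $\Sigma^\star$ is, and these recovery guarantees account for $S-\Sigma^\star$ only as a perturbation. Pagh [7] obtained entrywise error of order $d/\sqrt{mn}$ from a linear sketch of size $m$, which corresponds to $mn/d^2$ complete samples. Minimax rates are known when every sample is observed through its own projection [8], which is a different model. Recently, Wang and Zhao [9] studied the oracle rate under quadratic measurements of sub-Gaussian data and raised the issue of designing the sensing vectors. The rate $\sqrt{s/(mn)}$ stated there cannot hold uniformly, because all the measurements are computed from the same $n$ samples. To our knowledge, the oracle rate of the best design has not been determined for either Gaussian or sub-Gaussian data.

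In this paper, we ask whether these two rates are the same, and we find that they differ polynomially. Say that a sketch is *worth $N$ samples* if its squared Frobenius oracle risk is of order $\min\{d,s/N\}$. Up to logarithmic factors, the best sketch is worth

$$
\frac md\ \ \text{for Gaussian data},\qquad\qquad \frac{mn}{d^2}+\frac{m^2}{nd^2}\ \ \text{for sub-Gaussian data}.
$$

The first quantity is the number of raw samples that fit in $m$ memory cells. The second is smaller by a factor of order $\min\{d/n,\,nd/m\}$.

The reason is that linear measurements give cheaper access to $S^2$ than to $S$. A related distinction separates even Schatten norms from the others in matrix sketching [10], [11]. The lower bound of Yang [11] is the closest in method to ours: it also combines moment matching, integration by parts and Fisher information. Its hard inputs are rotation invariant and contain an additive Gaussian matrix. Here sparsity destroys the invariance, and $S$ has rank at most $n$, so we let the samples smooth one another instead. The proofs are given in the appendices.

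## II. Quadratic Model and Radial Variance

### A. The Quadratic Measurement Model

Let $x_1,\dots,x_n\in\mathbb R^d$ be independent draws from a zero-mean law $P$ with covariance $\Sigma^\star$, and let $S=\frac1n\sum_tx_tx_t^\top$. We observe

$$
y_i=\boldsymbol a_i^\top S\boldsymbol a_i+\eta_i,\qquad i=1,\dots,m, \tag{1}
$$

where the $\eta_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the data.

**Assumption 1.** *The design $(\boldsymbol a_1,\dots,\boldsymbol a_m)$ has an arbitrary joint law, independent of the data and the noise, with $\mathbb E\|\boldsymbol a_i\|^2\le d$. The estimator knows the randomness used to generate it.*

This includes all isotropic designs. If $\mathbb E\|u\|^2\le d$ and $\mathbb E\|u'\|^2\le d$, the vectors $(u\pm u')/2$ are admissible. The difference of their measurements is the bilinear measurement

$$
y(u,u')=u^\top Su'+\mathcal N(0,2\sigma^2).
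$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $e_a$ is a standard basis vector.

### B. The Radial Variance

Define the *radial variance* $v(P)=\operatorname{Var}(\|x\|^2/d)$, and put $\mu=\operatorname{tr}\Sigma^\star/d$. Expanding $S^2$ gives

$$
\frac nd\,\mathbb ES^2=\mu\Sigma^\star+\frac{n-1}d(\Sigma^\star)^2+F,\qquad F=\mathbb E\Big[\Big(\frac{\|x\|^2}d-\mu\Big)xx^\top\Big]. \tag{2}
$$

When $v(P)$ is small, so is $F$, and (2) can be solved for $\Sigma^\star$. This is useful because, for a standard Gaussian vector $g$, the product $Sg$ has conditional covariance $S^2$ and costs only $2d$ measurements.

## III. Sensing Designs and Optimization Algorithm

### A. Three Designs

Set

$$
N_1=\frac{mn}{d^2},\qquad N_2=\frac{m^2}{nd^2},\qquad N_3=\frac md .
$$

Design $j$ will be worth $N_j$ samples, in the case $j=3$ provided that $v(P)$ is small. Each design uses at most $m$ measurements and returns a pilot matrix $Z$ and coefficients $(\alpha,\beta)$. All auxiliary vectors and matrices below are independent and standard Gaussian. The constant $\kappa$ is that of Assumption 2, and $C_1\ge3$ is a large constant. If $m<C_1d$, we skip the procedure and estimate $\Sigma^\star$ by $I$.

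*Design 1 (independent pairs).* With $M=\lfloor m/2\rfloor$ and $u_l,u_l'\in\mathbb R^d$, set

$$
Z=\frac1M\sum_{l=1}^My(u_l,u_l')\,u_lu_l'^\top,\qquad(\alpha,\beta)=(1,0).
$$

This is a rank-one counterpart of the estimator in [7].

*Design 2 (subspaces).* Let $k=\lfloor m/(C_1n)\rfloor$, $U,U'\in\mathbb R^{d\times k}$ and $g_l,g_l'\in\mathbb R^k$. The matrix $T=U^\top SU'$ has rank at most $n$. For $l\le M$, observe

$$
k\,y\big(Ug_l/\sqrt k,\ U'g_l'/\sqrt k\big)=g_l^\top Tg_l'+\mathcal N(0,2k^2\sigma^2).
$$

Let $\hat T$ be the constrained nuclear-norm estimator of [5, Eq. (2.6)]. Set $Z=k^{-2}U\hat TU'^\top$ and $(\alpha,\beta)=(1,0)$.

*Design 3 (matrix–vector products).* With $k=\lfloor m/(3d)\rfloor$ and $g_l\in\mathbb R^d$, set

$$
z_l=\frac{\sqrt n}{d}\big(y(\sqrt d\,e_a,g_l)\big)_{a\le d},\qquad Z=\frac1k\sum_{l=1}^kz_lz_l^\top .
$$

Take $d$ further measurements with sensing vectors $\sqrt d\,e_a$. Let $\alpha$ be their sum divided by $d^2$, clipped to $[1/\kappa,\kappa]$, and let $\beta=(n-1)/d$.

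### B. The Multi-stage Algorithm

For a set $\mathcal U$ of unpenalized entries, define

$$
\hat\Sigma(\mathcal U)=\arg\min_{0\preceq\Sigma\preceq\kappa I}\ \frac\alpha2\operatorname{tr}\Sigma^2+\frac\beta3\operatorname{tr}\Sigma^3-\langle Z,\Sigma\rangle+\lambda\sum_{(a,b)\notin\mathcal U}|\Sigma_{ab}| . \tag{3}
$$

The cubic term accounts for the quadratic term in (2). It is convex on the positive semidefinite cone, so the objective is $\kappa^{-1}$-strongly convex. When the support is unknown, we apply multi-stage convex relaxation with the capped $\ell_1$ penalty, following [12] and [9].

> **Algorithm 1:** Multi-stage estimation.
>
> **Input:** $Z,\alpha,\beta,\lambda$. Initialize $\mathcal U=\emptyset$.
>
> **For** $r=1,\dots,K$: set $\hat\Sigma^{(r)}=\hat\Sigma(\mathcal U)$, then $\mathcal U=\{(a,b):|\hat\Sigma^{(r)}_{ab}|>4\kappa\lambda\}$.
>
> **Output:** $\hat\Sigma^{(K)}$.

## IV. Statistical Analysis

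### A. Assumptions

Fix $\kappa\ge2$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\kappa$.

**Assumption 2.** *We have $\kappa^{-1}I\preceq\Sigma^\star\preceq\kappa I$ and $\mathbb Ee^{u^\top x}\le e^{\kappa\|u\|^2/2}$ for all $u$. The support of $\Sigma^\star$ lies in a set $\mathcal S$ with $|\mathcal S|\le s$.*

**Assumption 3.** *We have $d\ge4\kappa^2$, $n\le d\le m\le nd$, $2d\le s\le d^2$ and $0<\sigma\le1$.*

In this range $N_1,N_2\le N_3\le n$. Larger $m$ need not be considered, since $N_2=n$ at $m=nd$. The noise level enters our bounds only through

$$
L=\log(2d/\sigma).
$$

Let $\mathcal P_{\rm SG}$ be the class of laws satisfying Assumption 2, and let $\mathcal P_{\rm G}$ consist of its Gaussian members. For $4\kappa^2/d\le v\le1$, let $\mathcal P_v$ consist of its members with $v(P)\le v$. A Gaussian law has $v(P)=2\|\Sigma^\star\|_F^2/d^2$, so $\mathcal P_{\rm G}\subset\mathcal P_v\subset\mathcal P_{\rm SG}$.

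**Definition 4.** The oracle risk of a class $\mathcal P$ is

$$
\mathcal R(\mathcal P)=\inf_{\text{design}}\ \max_{|\mathcal S|\le s}\ \inf_{\hat\Sigma}\ \sup_{P\in\mathcal P:\ \operatorname{supp}\Sigma^\star\subset\mathcal S}\mathbb E\|\hat\Sigma-\Sigma^\star\|_F^2 ,
$$

where $\mathcal S$ ranges over symmetric sets containing the diagonal.

Thus the support is revealed to the estimator, but only after the design has been chosen.

### B. Statistical Guarantees and Consequences

Assumptions 1–3 are in force from now on.

**Theorem 5 (Achievability).** *Use Design $j\in\{1,2,3\}$ with $\lambda=C(\log d)^CN_j^{-1/2}$, where $C$ is large enough. Then*

$$
\mathbb E\|\hat\Sigma(\mathcal S)-\Sigma^\star\|_F^2\lesssim\min\Big\{d,\ \frac s{N_j}+\mathbf 1_{\{j=3\}}\,d\,v(P)\Big\}. \tag{4}
$$

*Without knowledge of the support, $\hat\Sigma^{(1)}$ satisfies (4) up to a factor $(\log d)^{\mathcal O(1)}$. If all nonzero entries of $\Sigma^\star$ have magnitude at least $8\kappa\lambda$, then $\hat\Sigma^{(K)}$ satisfies (4) after $K=\mathcal O(\log\log d)$ stages.*

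The main theorem shows that no design does substantially better.

**Theorem 6 (Converse).** *For every $v\in[4\kappa^2/d,1]$,*

$$
\mathcal R(\mathcal P_{\rm G})\gtrsim\min\Big\{d,\frac s{N_3+L^4N_2}\Big\},\qquad
\mathcal R(\mathcal P_v)\gtrsim\min\Big\{vd,\ \frac s{N_1},\ \frac{vs}{L^4N_2}\Big\}.
$$

*Both bounds remain valid for measurements $\langle A_i,S\rangle+\eta_i$ with arbitrary nonadaptive symmetric matrices satisfying $\mathbb E\|A_i\|_F\le d$.*

Taking $v=1$ and comparing the two theorems gives the rates announced in the introduction.

**Corollary 7.** *Up to constants and a factor of at most $L^4$,*

$$
\mathcal R(\mathcal P_{\rm G})\ \text{ equals }\ \min\Big\{d,\frac{sd}m\Big\},\qquad
\mathcal R(\mathcal P_{\rm SG})\ \text{ equals }\ \min\Big\{d,\frac{sd^2}{mn},\frac{snd^2}{m^2}\Big\}.
$$

*The first rate is sharp up to constants if $L^4m\le nd$, and the second if $L^4m\le n^2$. With unknown support, the same rates hold up to a power of $L$.*

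Solving the two theorems for $m$ gives the number of measurements needed.

**Corollary 8.** *Fix a sufficiently small $\varepsilon>0$ and suppose that $s\le c\varepsilon nd$. Up to constants depending on $\varepsilon$ and a factor of at most $L^2$, the least $m\ge d$ for which $\mathcal R\le\varepsilon d$ is*

$$
s\ \ \text{for }\mathcal P_{\rm G},\qquad\qquad\min\{sd/n,\ \sqrt{snd}\}\ \ \text{for }\mathcal P_{\rm SG}.
$$

The second quantity peaks at $(sd)^{2/3}$ when $n\asymp(sd)^{1/3}$. For $s\asymp d$, the comparison is $d$ against $d^{4/3}$. Below the sub-Gaussian threshold, the two theorems also give the exact dependence on the radial variance.

**Corollary 9.** *If $N_1+L^4N_2\le s/d$, then for every $v\in[4\kappa^2/d,1]$,*

$$
\mathcal R(\mathcal P_v)\asymp\min\{d,\ sd/m+vd\}.
$$

*Remark 10.* By (4), every law in $\mathcal P_{\rm SG}$ with $v(P)\lesssim1/n$ enjoys the Gaussian rate. This covers data of constant norm, and data $(\Sigma^\star)^{1/2}z$ where $z$ has independent standardized coordinates with bounded fourth moments. It also covers the log-concave members of $\mathcal P_{\rm SG}$. Indeed, adding an independent $\mathcal N(0,\kappa I-\Sigma^\star)$ vector cannot decrease $v(P)$, and $\operatorname{Var}\|x\|^2\lesssim d$ for isotropic log-concave $x$ [13].

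## V. Conclusion and Discussion

We have determined, up to logarithmic factors, the oracle rate of the best nonadaptive quadratic sketch for Gaussian and for sub-Gaussian data. Light tails are not enough for the Gaussian rate: the norms of the samples must also concentrate.

Three questions remain. The converse allows noise as small as $\exp(-d^{o(1)})$ without changing any exponent, but it does not cover $\sigma=0$. We do not know whether the factor $L^4$ can be removed. Finally, for intermediate $v$, our bounds need not match outside the range of Corollary 9.

## Appendix A: Proof of Theorem 5

All our estimators have loss at most $\kappa^2d$. If $m<C_1d$, then $s/N_j\gtrsim d$ and there is nothing more to prove. Assume $m\ge C_1d$.

Write $X=O_*(\delta)$ if $\|X\|_{L^p}\le Cp^C\delta$ for all $p\ge2$. We use three standard facts:

- Such bounds multiply, by Hölder's inequality.
- A sum of $k$ martingale differences, each $O_*(\delta)$, is $O_*(\sqrt k\,\delta)$, by Burkholder's inequality.
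- A polynomial $X$ of bounded degree in Gaussian variables is $O_*(\|X\|_{L^2})$, by hypercontractivity. We apply this conditionally on $S$.

**Lemma 11.** *Let $V=(n/d)S^2$. The entries of $S-\Sigma^\star$ and $V-\mathbb EV$ are $O_*(n^{-1/2})$. Moreover, $\|F\|_F^2\lesssim d\,v(P)$, $\|Se_a\|^2=O_*(d/n)$ and $\|S\|_F^2=O_*(d^2/n)$.*

*Proof.* Sub-Gaussianity gives $u^\top x_t=O_*(\|u\|)$, $\|x_t\|^2=O_*(d)$, and $x_t^\top x_{t'}=O_*(\sqrt d)$ for $t\ne t'$. The claim on $S-\Sigma^\star$ follows. With $D_t=x_tx_t^\top-\Sigma^\star$,

$$
nd(V-\mathbb EV)=\sum_t\big(\|x_t\|^2x_tx_t^\top-\mathbb E\|x\|^2xx^\top\big)+(n-1)\sum_t(\Sigma^\star D_t+D_t\Sigma^\star)+\sum_{t\ne t'}D_tD_{t'} .
$$

The three terms have entries $O_*(d\sqrt n)$, $O_*(n^{3/2})$ and $O_*(n\sqrt d)$. For the last term, apply the martingale bound first in the smaller index and then in the larger. Since $n\le d$, all three are $O_*(d\sqrt n)$.

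For unit $u$, Cauchy–Schwarz gives $|u^\top Fu|\lesssim\sqrt{v(P)}\lesssim1$. This bounds $\|F\|_F$ and, with (2), shows that $V_{aa}=O_*(1)$. Finally, $\|Se_a\|^2=(d/n)V_{aa}$. ∎

**Lemma 12.** *Under Design $j$,*

$$
Z=\alpha\Sigma^\star+\beta(\Sigma^\star)^2+E_1+E_2,
$$

*where the entries of $E_1$ are $O_*(N_j^{-1/2})$. Outside an event of probability $\mathcal O(1/N_j)$, we have $\|E_2\|_F^2\lesssim s/N_j+\mathbf 1_{\{j=3\}}d\,v(P)$.*

*Proof. Design 1.* Given $S$, the entry $Z_{ab}$ is an average of $M$ independent terms with mean $S_{ab}$. By Lemma 11, each term is $O_*(d/\sqrt n)$. Hence $(Z-S)_{ab}=O_*(N_1^{-1/2})$. Since $N_1\le n$, we may take $E_1=Z-\Sigma^\star$ and $E_2=0$.

*Design 2.* Here $1\le k\le d$ and $N_2\asymp nk^2/d^2$. Take

$$
E_1=k^{-2}UTU'^\top-\Sigma^\star,\qquad E_2=k^{-2}U(\hat T-T)U'^\top .
$$

The $(a,b)$ entry of $k^{-2}UTU'^\top$ is $u^\top Su'$, where $u=UU^\top e_a/k$ and $u'=U'U'^\top e_b/k$. These vectors are independent, with means $e_a,e_b$ and covariances at most $(2/k)I$. Given $S$, the entry therefore has mean $S_{ab}$ and variance at most

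$$
\frac2k\big(\|Se_a\|^2+\|Se_b\|^2\big)+\frac4{k^2}\|S\|_F^2=O_*(1/N_2).
$$

Hypercontractivity and Lemma 11 give the claim on $E_1$.

For $E_2$ we use [5, Thm. 2.3 and Prop. 2.1]. It states that from $M\ge Cnk$ Gaussian bilinear measurements of a $k\times k$ matrix of rank at most $n$, with i.i.d. $\mathcal N(0,\varsigma^2)$ noise, one has $\|\hat T-T\|_F\lesssim\varsigma$ with probability at least $1-11/M-3e^{-ck}$. Also $\|U\|,\|U'\|\le3\sqrt d$ with probability at least $1-2e^{-d/2}$. On these events,

$$
\|E_2\|_F^2\lesssim d^2/k^2\asymp n/N_2\le s/N_2 .
$$

The failure probability is $\mathcal O(1/d+1/k^2)=\mathcal O(1/N_2)$.

*Design 3.* Given $S$, the $z_l$ are i.i.d. $\mathcal N(0,V+2n\sigma^2d^{-2}I)$. Since $k\le n\le d$, Lemma 11 gives $(Z-\mathbb EV)_{ab}=O_*(k^{-1/2})$ and $\alpha-\mu=O_*(n^{-1/2})$. Now use (2) and $k\asymp N_3$, with $E_2=F$. ∎

*Proof of Theorem 5.* Markov's inequality with $p=3\log d$ and a union bound give $\|E_1\|_{\max}\le\lambda$ with probability at least $1-1/d$. The complement of this event and the exceptional event of Lemma 12 contribute $\mathcal O(d/N_j)$ to the risk. We work outside both.

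The smooth part of (3) has gradient $-E_1-E_2$ at $\Sigma^\star$. Put $D=\hat\Sigma(\mathcal U)-\Sigma^\star$. Comparing objective values and using strong convexity,

$$
\frac1{2\kappa}\|D\|_F^2\le\langle(E_1)_{\mathcal S}+E_2,D\rangle+\lambda\|D_{\mathcal U\triangle\mathcal S}\|_1 .
$$

Consequently,

$$
\|D\|_F\le2\kappa\Big(\|(E_1)_{\mathcal S}\|_F+\|E_2\|_F+\lambda\sqrt{|\mathcal U\triangle\mathcal S|}\Big).
$$

Since $\mathbb E\|(E_1)_{\mathcal S}\|_F^2\lesssim s/N_j$, the choices $\mathcal U=\mathcal S$ and $\mathcal U=\emptyset$ prove the first two claims.

For the third, let $\mathcal S$ be the exact support. After stage $r$, every entry in $\mathcal U\triangle\mathcal S$ has error at least $4\kappa\lambda$. Hence

$$
2\kappa\lambda\sqrt{|\mathcal U\triangle\mathcal S|}\le\tfrac12\|\hat\Sigma^{(r)}-\Sigma^\star\|_F .
$$

The initial term $2\kappa\lambda\sqrt s$ is thus halved at each stage. It falls below $\sqrt{s/N_j}$ after $\mathcal O(\log\log d)$ stages. ∎

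## Appendix B: Proof of Theorem 6

By Markov's inequality, $\sum_i\|A_i\|_F\le2md$ with probability at least $1/2$. Our priors do not depend on the design. It therefore suffices to bound the Bayes risk for fixed matrices with $\sum_i\|A_i\|_F^2\le4d^6$.

### A. Two Hard Families

Let $k=\lfloor s/d\rfloor\ge2$. Choose $\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates uniformly at random, and write $a\sim b$ if $a\ne b$ lie in a common block. Let $\mathcal S$ consist of these pairs and the diagonal, so that $|\mathcal S|\le s$. With $E_{ab}=e_ae_b^\top+e_be_a^\top$, put

$$
\Theta=\sum_{a\sim b,\ a<b}\theta_{ab}E_{ab}.
$$

There are $q\asymp kd\asymp s$ parameters.

Give the blocks independent priors, with density proportional to

$$
\chi(\|\Theta_{\rm block}\|)^2\exp(-C_2k\|\theta_{\rm block}\|^2).
$$

Here $\chi$ equals $1$ on $[0,1/12]$, vanishes on $[1/6,\infty)$ and is linear in between. For large $C_2$, the Gaussian factor alone gives probability at least $1/2$ to $\|\Theta_{\rm block}\|\le1/12$. The Fisher information of one block's prior therefore has trace $\lesssim\mathbb E_{\rm Gauss}(1+k^2\|\theta_{\rm block}\|^2)\lesssim k^3$. Thus the whole prior $\pi$ satisfies $\operatorname{tr}\mathcal I(\pi)\lesssim qk$.

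Always $\|\Theta\|\le1/6$. The prior is invariant under sign changes of coordinates and under permutations within blocks. Hence the $\theta_{ab}$ are centered and uncorrelated, with variance at most $1/(36(k-1))\le1/k$.

Given numbers $r_t,w_t$, draw independent samples $x_t\sim\mathcal N(0,\Sigma_t)$, where $\Sigma_t=r_tI+w_t\Theta$. We use two choices.

- **Gaussian family.** Take $r_t=w_t=1$. Then $\Sigma^\star=I+\Theta$.
- **Mixture family.** With $\delta=\sqrt v/2$ and independent uniform signs $\epsilon_t$, take $r_t=1-\delta\epsilon_t$ and $w_t=\delta+\epsilon_t$. Then $\Sigma^\star=I+\delta\Theta$.

In both cases $\frac14I\preceq\Sigma_t\preceq2I$ and $|w_t|\le3/2$, and Assumption 2 holds. The mixture has $v(P)\le\delta^2+8/d\le v$. Its key property is that

$$
w_tr_t=(1-\delta^2)\epsilon_t\quad\text{has mean zero}. \tag{5}
$$

We reveal the blocks and the signs to the estimator. Given these, let $\mathcal I(\Delta)$ be the Fisher information of $y$ at $\Theta$ in the direction $\Delta$. Define

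$$
\bar{\mathcal I}=\frac1q\,\mathbb E\sum_{a\sim b,\ a<b}\mathcal I(E_{ab}),
$$

where the mean is over blocks, signs and $\Theta$. The van Trees inequality [14] states that

$$
\mathbb E\|\hat\theta-\theta\|^2\ge\frac{q^2}{\mathbb E\operatorname{tr}\mathcal I(\theta)+\operatorname{tr}\mathcal I(\pi)}.
$$

Averaging over the blocks by Jensen's inequality gives

$$
\mathbb E\|\hat\theta-\theta\|^2\gtrsim\frac s{\bar{\mathcal I}+k}.
$$

The squared error for $\Sigma^\star$ is at least that for $\theta$ in the Gaussian family, and at least $\delta^2$ times that in the mixture family. Theorem 6 therefore follows from

$$
\bar{\mathcal I}\lesssim L^4N_2+N_3\ \ \text{(Gaussian)},\qquad\bar{\mathcal I}\lesssim L^4N_2+\delta^2N_1+1\ \ \text{(mixture)}. \tag{6}
$$

Let $C_0\ge12$ be a large constant and put $\tau=n/(C_0L)$. If $\tau<1$, even the complete samples have information $\mathcal O(n)$ per parameter. Since then $n\lesssim L^2/n\le L^2N_2$, (6) holds. Assume $\tau\ge1$ from now on.

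### B. Removing Heavy Directions

We first isolate the few directions on which the design concentrates. The determinant potential used here is in the spirit of Forster's rescaling [15].

For an orthogonal projection $\Pi$, let $Q=I-\Pi$ and define

$$
\Gamma=n\sigma^2I+\big(\langle QA_i,QA_j\rangle\big)_{ij},\qquad\tilde A_i=\sum_j(\Gamma^{-1/2})_{ij}A_j,\qquad B_i=Q\tilde A_i .
$$

Also put $R=n\sigma^2\Gamma^{-1}$, $B(h)=\sum_ih_iB_i$ and $\Lambda=\sum_iB_iB_i^\top$. The eigenvalues of $\Gamma$ lie in $[n\sigma^2,e^{6L}n\sigma^2]$. By construction,

$$
\|B(h)\|_F^2+h^\top Rh=\|h\|^2,\qquad R\succeq e^{-6L}I. \tag{7}
$$

In particular, for every matrix $X$,

$$
\sum_i\langle B_i,X\rangle^2\le\|X\|_F^2,\qquad\operatorname{tr}\Lambda\le m. \tag{8}
$$

**Lemma 13.** *There is a projection $\Pi$ of rank at most $6mL/\tau$ for which $\Lambda\preceq\tau I$.*

*Proof.* Start from $\Pi=0$. Suppose that $\Lambda$ has a unit eigenvector $u$ with eigenvalue above $\tau$. Then $Qu=u$. Replacing $\Pi$ by $\Pi+uu^\top$ replaces $\Gamma$ by $\Gamma-D$, where $D_{ij}=u^\top A_iA_ju$. Moreover,

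$$
\log\det(\Gamma-D)-\log\det\Gamma\le-\operatorname{tr}(\Gamma^{-1}D)=-u^\top\Lambda u<-\tau .
$$

The total decrease of $\log\det\Gamma$ is at most $6mL$, so the procedure stops within $6mL/\tau$ steps. ∎

Fix this $\Pi$, which does not depend on the blocks, the signs or $\Theta$. Split the sample indices into three groups $\mathcal T_1,\mathcal T_2,\mathcal T_3$, each of size at least $n/4$. The observation is equivalent to $Y=n\Gamma^{-1/2}y$, which we may write as

$$
Y=\zeta_1+\zeta_2+\zeta_3,\qquad\zeta_g=\Big(\sum_{t\in\mathcal T_g}x_t^\top\tilde A_ix_t\Big)_{i\le m}+(nR/3)^{1/2}\gamma_g ,
$$

with independent $\gamma_g\sim\mathcal N(0,I_m)$. In the next two subsections, the blocks, the signs and $\Theta$ are fixed.

### C. Smoothing by the Samples

The next lemma says that each $\zeta_g$ smooths as well as Gaussian noise of variance $cn$. We use the integration-by-parts construction of Malliavin calculus [16], moving each sample only within the range of $Q$.

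**Lemma 14.** *There is a random vector $\rho_g\in\mathbb R^m$, depending only on $\omega=((x_t)_{t\in\mathcal T_g},\gamma_g)$, such that $\mathbb E\rho_g\rho_g^\top\preceq(C/n)I$ and*

$$
\mathbb E\nabla\phi(\zeta_g)=\mathbb E[\phi(\zeta_g)\rho_g]\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^m).
$$

*Proof.* Define the linear map

$$
Jh=\big((2B(h)x_t)_{t\in\mathcal T_g},\ (nR/3)^{1/2}h\big).
$$

Its Gram matrix is

$$
G=J^\top J=4\sum_{t\in\mathcal T_g}M_t+\frac n3R,\qquad(M_t)_{ij}=x_t^\top B_i^\top B_jx_t .
$$

Since $\tilde A_iB_j=B_i^\top B_j$, the Jacobian of $\zeta_g$ with respect to $\omega$ satisfies $(D\zeta_g)J=G$.

*Step 1: the smallest eigenvalue $\lambda_0$ of $G$.* By (7), $\mathbb EG\succeq(n/4)I$ and $\mathbb EM_t-M_t\preceq2I$. For any matrix $X$, we have $\operatorname{Var}(x_t^\top Xx_t)\le8\|X\|_F^2$. Thus (8) and Lemma 13 give

$$
\mathbb E\|M_th\|^2\le\sum_i\Big(\langle B_i,B(h)\Sigma_t\rangle^2+8\|B_i^\top B(h)\|_F^2\Big)\le(4+8\tau)\|h\|^2 .
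$$

The matrix Bernstein inequality [17, Thm. 1.4] states that independent centered symmetric $m\times m$ matrices $X_t\preceq bI$ satisfy

$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_tX_t\Big)\ge z\Big)\le m\exp\Big(-\frac{z^2/2}{\|\sum_t\mathbb EX_t^2\|+bz/3}\Big).
$$

Apply it with $X_t=4(\mathbb EM_t-M_t)$ and $z=n/8$. For large $C_0$,

$$
\mathbb P(\lambda_0<n/8)\le me^{-cn/\tau}\le e^{-12L}.
$$

By (7), $\lambda_0\ge(n/3)e^{-6L}$ always. Hence $\mathbb E\lambda_0^{-2}\lesssim n^{-2}$.

*Step 2: integration by parts.* For $h\in\mathbb R^m$, the vector field $\xi=JG^{-1}h$ satisfies $(D\zeta_g)\xi=h$. It is smooth, and it and its derivatives grow at most polynomially. Let $\Omega\succeq I/4$ be the covariance of $\omega$, and define $\rho_g$ by

$$
h^\top\rho_g=\xi^\top\Omega^{-1}\omega-\operatorname{div}\xi .
$$

Gaussian integration by parts gives the required identity, and also

$$
\mathbb E(h^\top\rho_g)^2=\mathbb E\,\xi^\top\Omega^{-1}\xi+\mathbb E\operatorname{tr}\big[(D\xi)^2\big]\le4\,\mathbb E\|\xi\|^2+\mathbb E\|D\xi\|_F^2 .
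$$

Take $\|h\|=1$, so that $\|\xi\|^2\le1/\lambda_0$. For each coordinate derivative $\partial$,

$$
\partial\xi=(I-JG^{-1}J^\top)(\partial J)G^{-1}h-JG^{-1}(\partial J)^\top\xi .
$$

The two terms are orthogonal, $I-JG^{-1}J^\top$ is a projection, and $\|JG^{-1}\|^2=1/\lambda_0$. Let $\xi_t$ be the component of $\xi$ belonging to $x_t$. Summing over coordinates,

$$
\sum_\partial\|(\partial J)G^{-1}h\|^2\le4n\|B(G^{-1}h)\|_F^2\le\frac{4n}{\lambda_0^2},\qquad\sum_\partial\|(\partial J)^\top\xi\|^2=4\sum_t\xi_t^\top\Lambda\xi_t\le\frac{4\tau}{\lambda_0}.
$$

Thus $\|D\xi\|_F^2\le8n/\lambda_0^2$, and Step 1 gives $\mathbb E(h^\top\rho_g)^2\lesssim1/n$. ∎

### D. The Information in a Sketch

Put

$$
W=\Pi+\frac\Lambda n,\qquad\bar w_g=\frac1n\sum_{t\in\mathcal T_g}w_t,\qquad H_g=\frac1n\sum_{t\in\mathcal T_g}w_t\Sigma_t .
$$

**Lemma 15.** *For every symmetric $\Delta$,*

$$
\mathcal I(\Delta)\lesssim n\operatorname{tr}(W\Delta W\Delta)+\sum_{g=1}^3n\bar w_g^2\sum_i\langle B_i(I+\Pi),\Delta\rangle^2+\sum_{g=1}^3\sum_{i,j}\langle B_iH_gB_j^\top,\Delta\rangle^2 . \tag{9}
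$$

*Proof.* Let $\phi\in C_c^\infty(\mathbb R^m)$. By the Gaussian heat equation, the derivative of $\mathbb E\phi(Y)$ in the direction $\Delta$ is

$$
\sum_t\frac{w_t}2\,\mathbb E\big\langle\Delta,\nabla_{x_t}^2[\phi(Y)]\big\rangle .
$$

Split $\Delta=\Pi\Delta\Pi+(Q\Delta\Pi+\Pi\Delta Q)+Q\Delta Q$. Move each derivative along the range of $\Pi$ onto the density of $x_t$, writing $u_t=\Sigma_t^{-1}x_t$. Evaluate the remaining derivatives by the chain rule, using $Q\nabla_{x_t}Y_i=2B_ix_t$. The terms with $t\in\mathcal T_1$ then sum to

$$
\mathbb E\big[\phi(Y)F_0+\nabla\phi(Y)^\top F_1+\langle\nabla^2\phi(Y),F_2\rangle\big], \tag{10}
$$

where, with all sums over $t\in\mathcal T_1$,

$$
\begin{aligned}
F_0&=\tfrac12\sum_tw_t\big(u_t^\top\Pi\Delta\Pi u_t-\operatorname{tr}(\Sigma_t^{-1}\Pi\Delta\Pi)\big),\\
(F_1)_i&=\sum_tw_t\big(2x_t^\top B_i^\top\Delta\Pi u_t+\langle B_i,\Delta Q\rangle\big),\\
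(F_2)_{ij}&=2\sum_tw_t\,x_t^\top B_i^\top\Delta B_jx_t .
\end{aligned}
$$

These coefficients depend only on the first group. We use each of the other two groups to remove one derivative from $\phi$, a device familiar from the study of densities of convolutions [18]. By Lemma 14, (10) equals $\mathbb E[\phi(Y)\Psi_1]$ with

$$
\Psi_1=F_0+F_1^\top\rho_2+\rho_2^\top F_2\rho_3 .
$$

By independence of the groups,

$$
\mathbb E\Psi_1^2\lesssim\mathbb EF_0^2+n^{-1}\mathbb E\|F_1\|^2+n^{-2}\mathbb E\|F_2\|_F^2 .
$$

The means of the coefficients are

$$
\mathbb EF_0=0,\qquad\mathbb E(F_1)_i=n\bar w_1\langle B_i(I+\Pi),\Delta\rangle,\qquad\mathbb E(F_2)_{ij}=2n\langle B_iH_1B_j^\top,\Delta\rangle .
$$

They produce the last two terms of (9). Each coefficient is a sum of independent Gaussian quadratic forms plus a constant. The variances therefore contribute at most a constant times

$$
n\|\Pi\Delta\Pi\|_F^2+\sum_i\|B_i^\top\Delta\Pi\|_F^2+\frac1n\sum_{i,j}\|B_i^\top\Delta B_j\|_F^2\le n\operatorname{tr}(W\Delta W\Delta).
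$$

Define $\Psi_2$ and $\Psi_3$ by permuting the groups. Since $\phi$ is arbitrary, the score of $Y$ is $\mathbb E[\Psi_1+\Psi_2+\Psi_3\mid Y]$. Jensen's inequality gives (9). ∎

### E. Averaging Over the Support

It remains to deduce (6) from (9). Every pair is equally likely to satisfy $a\sim b$. A bound that does not involve the blocks or $\Theta$ can thus be averaged uniformly over all $\binom d2$ pairs.

*First term.* Since $W\succeq0$, we have $\operatorname{tr}(WE_{ab}WE_{ab})\le4W_{aa}W_{bb}$. By (8) and Lemma 13, $\operatorname{tr}W\lesssim L^2m/n$. The contribution to $\bar{\mathcal I}$ is

$$
\mathcal O\big(n(\operatorname{tr}W)^2/d^2\big)=\mathcal O(L^4N_2).
$$

*Second term.* For any $X$, $\sum_{a<b}\langle X,E_{ab}\rangle^2\le2\|X\|_F^2$. By (8), the contribution is $\mathcal O(N_1\max_g\mathbb E\bar w_g^2)$. For the Gaussian family this is $\mathcal O(N_3)$. For the mixture, $\mathbb E\bar w_g^2\le\delta^2+1/n$ and $N_1/n\le N_2$, so it is $\mathcal O(\delta^2N_1+N_2)$.

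*Third term.* For any symmetric $H$, (8) gives

$$
\sum_{i,j}\langle B_iHB_j^\top,E_{ab}\rangle^2\le\sum_i\|E_{ab}B_iH\|_F^2\le\|H\|^2(\Lambda_{aa}+\Lambda_{bb}). \tag{11}
$$

The average of $\Lambda_{aa}+\Lambda_{bb}$ is at most $2m/d=2N_3$. Since $\|H_g\|\le2$ for the Gaussian family, this proves the first bound in (6).

For the mixture, write $H_g=h_gI+h_g'\Theta$, where $0\le h_g'\le9/4$. The cancellation (5) gives $\mathbb Eh_g^2\le1/n$. By (11), the part $h_gI$ contributes only $\mathcal O(N_3/n)=\mathcal O(N_2)$.

For the part $h_g'\Theta$, put $\ell_{aa'}=\sum_i(B_i)_{aa'}^2$. By (8), $\ell_{aa'}\le1$ and $\sum_{a,a'}\ell_{aa'}\le m$. Given the blocks, the parameters are uncorrelated with variance at most $1/k$, so

$$
\mathbb E_\theta\sum_{i,j}(B_i\Theta B_j^\top)_{ab}^2\le\frac2k\sum_{a'\sim b'}\ell_{aa'}\ell_{bb'} .
$$

The probability that both $a\sim b$ and $a'\sim b'$ is at most $k/d$ if $\{a,b\}=\{a',b'\}$, and at most $2(k/d)^2$ otherwise. This part therefore contributes at most a constant times

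$$
\frac1{qk}\Big(\frac kd\,d^2+\frac{k^2}{d^2}\,m^2\Big)\lesssim1+\frac{m^2}{d^3}\le1+N_2 .
$$

This proves the second bound in (6), and hence Theorem 6. ∎

## References

[1] P. J. Bickel and E. Levina, "Covariance regularization by thresholding," *Ann. Stat.*, vol. 36, no. 6, pp. 2577–2604, 2008.

[2] T. T. Cai and H. H. Zhou, "Optimal rates of convergence for sparse covariance matrix estimation," *Ann. Stat.*, vol. 40, no. 5, pp. 2389–2420, 2012.

[3] Y. Chen, Y. Chi, and A. J. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," *IEEE Trans. Inf. Theory*, vol. 61, no. 7, pp. 4034–4059, 2015.

[4] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. D. Nowak, "Sketching sparse matrices, covariances, and graphs via tensor products," *IEEE Trans. Inf. Theory*, vol. 61, no. 3, pp. 1373–1388, 2015.

[5] T. T. Cai and A. Zhang, "ROP: Matrix recovery via rank-one projections," *Ann. Stat.*, vol. 43, no. 1, pp. 102–138, 2015.

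[6] T. Vayer, E. Lasalle, R. Gribonval, and P. Gonçalves, "Compressive recovery of sparse precision matrices," arXiv:2311.04673, 2023.

[7] R. Pagh, "Compressed matrix multiplication," *ACM Trans. Comput. Theory*, vol. 5, no. 3, 2013.

[8] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," *IEEE Trans. Inf. Theory*, vol. 64, no. 12, 2018.

[9] W. Wang and Z. Zhao, "Achieving oracle rate for large covariance matrix estimation from quadratic measurements," in *Proc. IEEE Int. Symp. Inf. Theory (ISIT)*, 2025.

[10] Y. Li, H. L. Nguyễn, and D. P. Woodruff, "On sketching matrix norms and the top singular vector," in *Proc. ACM-SIAM Symp. Discrete Algorithms (SODA)*, 2014.

[11] L. F. Yang, "Near-optimal bounds for sketching the Schatten norms," arXiv:2608.22247, 2026.

[12] T. Zhang, "Analysis of multi-stage convex relaxation for sparse regularization," *J. Mach. Learn. Res.*, vol. 11, pp. 1081–1107, 2010.

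[13] B. Klartag and J. Lehec, "Thin-shell bounds via parallel coupling," arXiv:2507.15495, 2025.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[15] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, no. 4, pp. 612–625, 2002.

[16] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, no. 4, pp. 389–434, 2012.

[18] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Fisher information and the central limit theorem," *Probab. Theory Relat. Fields*, vol. 159, pp. 1–59, 2014.
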